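\documentclass[aps,pre,nofootinbib,twocolumn,10pt]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\tb}{\bar t}
\newcommand{\meff}{m_{\mathrm{eff}}}
\newcommand{\kuv}{k_{\mathrm{UV}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A short proof that two layers overcome the critical slowing down
in training diffusion models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Near a continuous phase transition, learning to sample can be as slow as
sampling. For the Gaussian limit of the $O(n)$ model in a box of side $L$,
Del Bono, Biroli, Charbonneau, and Gabri\'e found that gradient descent
needs of order $L^2$ steps to train a one-layer score network, but only of
order $\log L$ steps to train a two-layer one. They obtained the second
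scaling from exact solutions of the gradient flow and a stability argument
for the step size. Here we prove it directly for the discrete algorithm,
without solving the dynamics. The proof consists of three one-line
inequalities. They show that the weights stay bounded, and that the error
divided by the sum of the two layers shrinks by a fixed factor at every
step. The same lines cover equal and unequal layers, with real or complex
Fourier coefficients. They also yield the exact coefficient of $\log L$ for
weights of order $1/L$, and a guarantee for Gaussian initialization.
\end{abstract}

\maketitle

\section{Introduction}

Critical points have long been a hard test for sampling algorithms. When
correlations extend over the whole system, local updates take a time $L^z$
to produce an independent configuration, with $z=2$ for the Langevin
dynamics of a Gaussian field~\cite{HH}. Diffusion
models~\cite{Sohl,Song} offer another route, in which white noise is turned
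into configurations by a learned score function. Gaussian targets make this
route analytically tractable, both for generation~\cite{BM,Perbost} and for
training~\cite{WP}.

Del Bono, Biroli, Charbonneau, and Gabri\'e~\cite{DBCG} (see also
Ref.~\cite[Chap.~4]{Thesis}) asked how long training takes at criticality.
For the $O(n\to\infty)$ model on $N\propto L^d$ sites, their main result has
three parts:
\begin{itemize}
\item One linear convolutional layer needs of order $L^2$ steps of gradient
descent.
\item Two such layers, initialized at scale $1/L$ and trained with a
learning rate independent of $L$, need of order $\log L$ steps.
\item Either network can be evaluated in $O(N\log N)$ operations.
\end{itemize}
The difficulty lies in the second part. Reference~\cite{DBCG} takes the
Fourier coefficients to be real and integrates the gradient flow twice: for
equal layers by a logistic equation, and for unequal layers by a closed form
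made of five nested formulas. The training time is read off these solutions,
and the passage to steps of finite size is argued by scaling.

In this work, we replace all of these steps by one lemma on the discrete
iteration. The sum of the two layers tends to grow by a factor $1+\eta$ per
step, where $\eta$ is the learning rate. Only the nonlinearity opposes this
growth, and it damps the error at least as strongly. The ratio of the error
to the sum therefore falls by a factor $1+\eta$ at every step. Because the
sum stays bounded, the error decays exponentially, and $L$ enters only
through the initial value of the ratio.

Two-layer linear networks have also been much studied in machine learning.
Exact solutions of their gradient flow go back to
Refs.~\cite{Saxe,Tarmoun}. For discrete steps, Ye and Du~\cite{YeDu} follow
the sum and the difference of two matrix factors through an escape stage and
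a local stage. We borrow the sum from them. The closest rigorous result is
that of Beneventano and Woodworth~\cite{BW}, who add a rate to the
convergence theorem of Ref.~\cite{WCZT}. They split the real parameter space
into three regions and control how much imbalance between the layers is lost
along the way. The real form of our identity~\eqref{eq:r} appears in their
work. Monotone quantities that confine the iterates are used there and in
Refs.~\cite{LM,Moon}. These works reach wider networks or larger steps than
we do. The recent general bound of Zhang and Peyr\'e~\cite{ZP} has, for two
scalar weights, a rate proportional to the initial imbalance. That rate is
$O(L^{-2})$ for the slowest modes here, and so does not give the logarithm.
Our contribution is the pair of monotone quantities in
Sec.~\ref{sec:general}, which we have not seen elsewhere. With them, the
proof needs no explicit solution, no division into stages or regions, and no
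control of the imbalance.

Section~\ref{sec:background} sets up the problem and states the result as a
theorem. Sections~\ref{sec:one}, \ref{sec:two}, and~\ref{sec:fft} prove the
statements on one layer, on two layers, and on the cost, respectively.
Section~\ref{sec:conclusions} concludes. Two appendices, which the proof
does not use, treat the generated fields and deeper networks.

\section{Background}\label{sec:background}

In this section, we recall the setting of Ref.~\cite{DBCG} and give its
findings a precise form.

\subsection{Gaussian $O(n)$ model}

For $n\to\infty$, the field components are independent Gaussian fields of
effective mass $\meff$, and the critical point is $\meff=0$. As in
Ref.~\cite{DBCG}, we work with one component of this Gaussian theory and
remove its zero mode. We use a periodic lattice of spacing $a$ and side
$L\geq\max(1,2a)$, with $N=(L/a)^d$ sites. The momenta are $k=2\pi j/L$,
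with $j\in\mathbb Z^d\setminus\{0\}$ and $-\pi/a<k_\nu\leq\pi/a$. The field
$\varphi$ is real and centered, and its covariance is diagonal in the
Fourier basis, with eigenvalues $1/(k^2+\meff^2)$. Throughout, $d$ and $a$
are fixed, and $0\leq\meff\leq m_0$ for an arbitrary fixed $m_0$.

\subsection{Diffusion models}

At noising time $t$, the field is $e^{-t}\varphi$ plus an independent white
noise of variance $1-e^{-2t}$ in each mode. It is Gaussian, and its
covariance $C_t$ has eigenvalues
\begin{equation}\label{eq:C}
\tilde C_t(k)=1-e^{-2t}+\frac{e^{-2t}}{k^2+\meff^2}.
\end{equation}
The exact score, which is the gradient of the log-density, is therefore
$\mathcal F_t(\varphi)=-C_t^{-1}\varphi$.

Let $\Omega=\max\{1,a^2,d\pi^2/a^2+m_0^2\}$. Let $\kuv$ be the momentum with
$j=(\lfloor L/2a\rfloor,0,\dots,0)$, for which $|\kuv|\geq1/a$.
Equation~\eqref{eq:C} is a convex combination of $1$ and
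$1/(k^2+\meff^2)$. Bounding these two numbers gives, for all $t\geq0$,
\begin{gather}
1/\Omega\leq\tilde C_t(k)\leq\min\{L^2,\ \Omega/k^2\},\label{eq:spec}\\
\tilde C_t(\kuv)\leq\Omega.\label{eq:uv}
\end{gather}

A separate network is trained at each $t$. A layer is a circular convolution
with a real kernel $w$ that spans the lattice. It multiplies mode $k$ by
$s(k)=\sum_xw(x)e^{-ik\cdot x}$. The trained score $F_t$ multiplies that
mode by $-u(k)$, with $u=s$ for one layer and $u=s_1s_2$ for two. The
population score-matching loss per site is
\begin{equation}\label{eq:loss}
\mathcal L_t=\frac{\mathbb E\|F_t-\mathcal F_t\|^2}{2N}
=\frac1{2N}\sum_k\frac{|r(k)|^2}{\tilde C_t(k)},
\end{equation}
where
\begin{equation}
r(k)=1-\tilde C_t(k)\,u(k).
\end{equation}

To compute its gradient, note that
$\delta\mathcal L_t=-N^{-1}\re\sum_kr^*\,\delta u$, where the star denotes
complex conjugation. By Parseval's identity, two kernels with multipliers
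$s$ and $\hat s$ have scalar product $N^{-1}\re\sum_ks^*\hat s$. A step of
gradient descent on the kernels, denoted by a prime, thus acts on each mode
as
\begin{equation}\label{eq:gd1}
u'=u+\eta r
\end{equation}
for one layer, and as
\begin{equation}\label{eq:gd2}
s_1'=s_1+\eta rs_2^*,\qquad s_2'=s_2+\eta rs_1^*
\end{equation}
for two. These updates preserve the reality condition $s(-k)=s(k)^*$. The
reduction to separate modes is standard~\cite{Gunasekar}. For real
multipliers, Eqs.~\eqref{eq:gd1} and~\eqref{eq:gd2} are the Euler steps of
the flows in Ref.~\cite{DBCG}.

\subsection{Errors and training time}

The number $|r(k)|$ is the relative error of the score in mode $k$, by which
Ref.~\cite{DBCG} compares the two architectures. We count steps by $\tb$.
For $0<\eps<1$, the \emph{training time} $\tau_\eps$ is the first step from
which $\max_k|r(k)|\leq\eps$ holds forever. Asymptotic statements refer to
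$L\to\infty$ with the other named constants fixed.

\begin{theorem}
In every dimension $d$, the following hold.

(i) Let $\meff=0$ and fix $t\geq0$. For one layer started from zero,
$\min_{\eta>0}\tau_\eps=\Theta(L^2)$.

(ii) For two layers, suppose that initially, for all $k$,
\begin{equation}\label{eq:init}
\tfrac12\tilde C_t(k)\big(|s_1|^2+|s_2|^2\big)\leq R,\quad
|s_1+s_2^*|\geq\sigma>0 .
\end{equation}
If $0<\eta\leq1/(8R+6)$, then
\begin{equation}\label{eq:upper}
\tau_\eps\leq\left\lceil
\frac{\log[K/(\sigma\eps)]}{\log(1+\eta)}\right\rceil,\quad
K=\sqrt{\Omega(4R+3)^3}.
\end{equation}
In particular, if $|s_1|,|s_2|\leq B/L$ and $\sigma=b/L$ for constants
$B,b>0$, then one can take $R=B^2$, and
\begin{equation}\label{eq:sharp}
\tau_\eps=\frac{\log L}{\log(1+\eta)}+O(1)
\end{equation}
uniformly in $t$ and $\meff$.

(iii) Suppose that, for each $k$, the initial $s_1(k)$ and $s_2(k)$ are
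independent centered Gaussians, real or circular complex, of variance
$1/L^2$. For every $0<\delta<1$ there is $\eta_0>0$, independent of $L$,
such that each fixed $0<\eta\leq\eta_0$ gives $\tau_\eps=\Theta(\log L)$,
uniformly in $t$ and $\meff$, with probability at least $1-\delta$.

(iv) A forward pass of either network takes $O(N\log N)$ operations.
\end{theorem}

The first condition in Eq.~\eqref{eq:init} is the small initialization of
Ref.~\cite{DBCG}. The second is left implicit there, but cannot be dropped:
if $s_1=-s_2^*$, then Eq.~\eqref{eq:gd2} preserves this relation, and
$r\geq1$ at every step.

\section{One-layer neural network}\label{sec:one}

Part (i) follows from the classical condition-number argument, as in
Ref.~\cite{DBCG}. From now on, we write $c=\tilde C_t(k)$.
Equation~\eqref{eq:gd1} gives $r'=(1-\eta c)r$, so that
\begin{equation}\label{eq:one}
r(\tb)=(1-\eta c)^{\tb}.
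\end{equation}
The largest value of $|1-\eta c|$ over the modes is
$\max\{1-\eta c_{\min},\eta c_{\max}-1\}$. It is smallest when the two
entries coincide, and then equals $(\kappa-1)/(\kappa+1)$, where
$\kappa=c_{\max}/c_{\min}$. Hence, as $\kappa\to\infty$,
\begin{equation}
\min_{\eta>0}\tau_\eps=
\left\lceil\frac{\log(1/\eps)}{\log\frac{\kappa+1}{\kappa-1}}\right\rceil
\sim\frac\kappa2\log\frac1\eps .
\end{equation}
At $\meff=0$, the mode $|k|=2\pi/L$ has $c\geq e^{-2t}L^2/4\pi^2$. With
Eqs.~\eqref{eq:spec} and~\eqref{eq:uv}, this gives
\begin{equation}
\frac{e^{-2t}L^2}{4\pi^2\Omega}\leq\kappa\leq\Omega L^2,
\end{equation}
which proves part (i).

\section{Two-layer neural network}\label{sec:two}

We first remove the variance $c$ from the dynamics. We then show the
mechanism in continuous time. The proof itself, in Sec.~\ref{sec:general},
does not rely on that illustration.

\subsection{Gradient-descent dynamics}

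Fix a mode, and set $\alpha=\sqrt c\,s_1$ and $\beta=\sqrt c\,s_2^*$.
Equation~\eqref{eq:gd2} becomes
\begin{equation}\label{eq:map}
\alpha'=\alpha+\eta r\beta,\quad
\beta'=\beta+\eta r^*\alpha,\quad
r=1-\alpha\beta^* .
\end{equation}
All modes thus follow the same map and differ only in their starting points.
Besides the error $r$, we follow the sum and the size of the weights,
\begin{equation}
p=\alpha+\beta,\qquad\rho=\tfrac12\big(|\alpha|^2+|\beta|^2\big).
\end{equation}
They satisfy $|\alpha\beta|\leq\rho$ and $|p|\leq2\sqrt\rho$. Initial values
are written $r_0$, $p_0$, and $\rho_0$.

\subsection{Simplified case: continuous time}

The gradient flow $\dot\alpha=\eta r\beta$, $\dot\beta=\eta r^*\alpha$ gives
$\dot r=-2\eta\rho r$ and $\dot p=\eta(p-\alpha\beta p^*)$. Therefore
\begin{equation}
\frac{d|r|}{d\tb}=-2\eta\rho|r|,\qquad
\frac{d|p|^2}{d\tb}\geq2\eta(1-\rho)|p|^2 .
\end{equation}
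For $p_0\neq0$, the unknown function $\rho$ cancels in the ratio
$|r|/|p|^2$, which decays at least as fast as $e^{-2\eta\tb}$. Moreover,
$\dot\rho\leq2\eta\rho|r|$, so $\rho+|r|$ cannot increase. This bounds $p$,
and we obtain
\begin{equation}\label{eq:flow}
|r(\tb)|\leq\frac{4(\rho_0+|r_0|)\,|r_0|}{|p_0|^2}\,e^{-2\eta\tb}.
\end{equation}
If $\rho_0=O(1)$ and $1/|p_0|=O(L)$, a time $O(\log L)$ suffices.

For equal real layers, the ratio is $(1-cu)/(4cu)$, the variable that
linearizes the logistic equation of Refs.~\cite{Saxe,DBCG}. The rate found
in Ref.~\cite{DBCG} for unequal layers also follows. Indeed, the flow
conserves $d_0=|s_1|^2-|s_2|^2$, and $\rho^2=|1-r|^2+c^2d_0^2/4$. The decay
rate $2\eta\rho$ of the error thus tends to $2\eta\sqrt{1+c^2d_0^2/4}$.

\subsection{General case}\label{sec:general}

For finite steps, we divide by $|p|$ instead of $|p|^2$, which leaves room
for the terms of order $\eta^2$.

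\begin{lemma}
Let $\rho_0\leq R$, $p_0\neq0$, $H=4R+3$, and $0<\eta\leq1/(2H)$. Then the
iterates of Eq.~\eqref{eq:map} satisfy, for all $\tb\geq0$,
\begin{equation}\label{eq:lemma}
1-\rho_0(1+\eta)^{2\tb}\leq|r(\tb)|\leq
\frac{H^{3/2}}{|p_0|}\,(1+\eta)^{-\tb}.
\end{equation}
\end{lemma}

\begin{proof}
Multiplying out Eq.~\eqref{eq:map} gives
\begin{align}
r'&=(1-2\eta\rho-\eta^2r\alpha^*\beta)\,r,\label{eq:r}\\
p'&=(1+\eta)\,p-\eta\,\alpha\beta\,p^*.\label{eq:p}
\end{align}
Suppose that $\rho+3|r|\leq H$. This is true initially, because
$|r_0|\leq1+\rho_0$. Then $2\eta\rho\leq1$ and $\eta|r|\leq1$, so that
\begin{align}
|r'|&\leq(1-\eta\rho)\,|r|,\label{eq:A}\\
|p'|&\geq(1+\eta)(1-\eta\rho)\,|p|,\label{eq:B}\\
\rho'&\leq(1+\eta|r|)^2\rho\leq\rho+3\eta\rho|r|.\label{eq:D}
\end{align}
The first two follow from Eqs.~\eqref{eq:r} and~\eqref{eq:p} with
$|\alpha\beta|\leq\rho$. The third is the triangle inequality in
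$\mathbb C^2$, since the increment of $(\alpha,\beta)$ is $\eta|r|$ times as
long as $(\alpha,\beta)$.

By Eqs.~\eqref{eq:A} and~\eqref{eq:D}, $\rho+3|r|$ does not increase. The
supposition therefore holds at every step. By Eqs.~\eqref{eq:A}
and~\eqref{eq:B}, $p$ never vanishes and
\begin{equation}\label{eq:key}
\boxed{\ \frac{|r'|}{|p'|}\leq\frac1{1+\eta}\,\frac{|r|}{|p|}.\ }
\end{equation}
Iterating, and using $|r_0|\leq H/3$ and $|p|\leq2\sqrt H$, gives the upper
bound.

For the lower bound, write Eq.~\eqref{eq:map} as
\begin{equation*}
(\alpha',\beta')=
\big((1-\eta|\beta|^2)\alpha,\,(1-\eta|\alpha|^2)\beta\big)
+\eta\,(\beta,\alpha).
\end{equation*}
The factors $1-\eta|\beta|^2$ and $1-\eta|\alpha|^2$ lie in $[0,1]$, so
$\rho'\leq(1+\eta)^2\rho$. Finally, $|r|\geq1-\rho$.
\end{proof}

Part (ii) now follows. By Eqs.~\eqref{eq:spec} and~\eqref{eq:init}, every
mode has $\rho_0\leq R$ and $|p_0|\geq\sigma/\sqrt\Omega$, so the upper
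bound of the lemma gives Eq.~\eqref{eq:upper}. If $|s_1|,|s_2|\leq B/L$,
then $c\leq L^2$ allows $R=B^2$. In addition, Eq.~\eqref{eq:uv} gives
$\rho_0\leq\Omega B^2/L^2$ for the mode $\kuv$. By the lower bound of the
lemma, this mode can have $|r|\leq\eps$ only if
\begin{equation}\label{eq:lower}
(1+\eta)^{2\tb}\geq\frac{(1-\eps)L^2}{\Omega B^2}.
\end{equation}
For $\sigma=b/L$, Eqs.~\eqref{eq:upper} and~\eqref{eq:lower} give
Eq.~\eqref{eq:sharp}.

\subsection{Random initialization}

Part (iii) concerns the initialization used for the generation experiments
of Ref.~\cite{DBCG}. We only have to check the initial conditions. Write
$s_{1,2}=\xi_{1,2}/L$ and $X_k=(|\xi_1(k)|^2+|\xi_2(k)|^2)/2$. Each of the
following three properties fails with probability at most $\delta/3$.

First, $\Omega X_k/|j|^2\leq R$ for all $k=2\pi j/L$, if $R$ is a large
enough constant. Indeed, by Markov's inequality and a union bound, the
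failure probability is at most
\begin{equation}
\Big(\frac\Omega R\Big)^d\,\max_k\mathbb E[X_k^d]
\sum_{j\in\mathbb Z^d\setminus\{0\}}|j|^{-2d}.
\end{equation}
The sum converges, and the moments are bounded in terms of $d$ alone. By
Eq.~\eqref{eq:spec}, this property implies $\rho_0=cX_k/L^2\leq R$.

Second, $|\xi_1+\xi_2^*|\geq\delta/(3N)$ for all $k$. This is again a union
bound, because $\re(\xi_1+\xi_2^*)$ is a Gaussian of variance at least one,
whose density is less than $1/2$.

Third, $X_{\kuv}\leq3/\delta$, by Markov's inequality.

None of these properties involves $t$ or $\meff$. When they hold and
$\eta\leq\eta_0=1/(8R+6)$, Eq.~\eqref{eq:upper} applies with
$\sigma=\delta/(3NL)$, and Eq.~\eqref{eq:lower} applies with $B^2$ replaced
by $3/\delta$. Thus $\tau_\eps\log(1+\eta)$ lies between $\log L-O(1)$ and
$(d+1)\log L+O(1)$, which proves part (iii).

\section{Fourier space evaluation of the score}\label{sec:fft}

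For part (iv), we use the implementation of Ref.~\cite{DBCG}. A discrete
Fourier transform of any length $M\geq2$ can be computed in $O(M\log M)$
arithmetic operations~\cite{CT,Bluestein}. Applying it along each axis
transforms a configuration in $O(N\log N)$ operations. Each layer then costs
one multiplication per mode, and an inverse transform returns the score.
This completes the proof of the theorem.\hfill$\square$

\section{Conclusions}\label{sec:conclusions}

The speedup from $L^2$ to $\log L$ rests on two facts. With two layers,
rescaling the weights moves the variance of a mode out of the update rule
and into the initial condition. Equation~\eqref{eq:key} then makes the
training time logarithmic in that initial condition. This single inequality
covers both the escape from the saddle at the origin and the final approach
to the exact score.

Like the training analysis of Ref.~\cite{DBCG}, the theorem concerns the
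population loss. We have not revisited the errors due to finite datasets or
to numerical integration, nor have we optimized the constant in the
admissible learning rate. For finite $n$, the modes interact and the score
is nonlinear. Since our argument uses only inequalities, it is natural to
ask whether a version of it survives these interactions.

\appendix

\section{Generation error}

This appendix shows that both scalings carry over to the generated fields.
Generation starts from white noise at time $t_{\max}$ and integrates
$-\partial_t\varphi=\varphi+F_t(\varphi)$ down to $t=0$. We give the networks
at all $t$ the same initial weights, learning rate, and number of steps.
Mode $k$ is multiplied by $\exp\int_0^{t_{\max}}(1-u_t)\,dt$. Since
$u_t=(1-r_t)/\tilde C_t$ and $\partial_t\tilde C_t=2(1-\tilde C_t)$, its
final variance $v$ obeys
\begin{equation}\label{eq:gen}
\log\frac v{v_{\mathrm{ex}}}
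=2\int_0^{t_{\max}}\frac{\re r_t}{\tilde C_t}\,dt .
\end{equation}
Here the subscript is the noising time, and
$v_{\mathrm{ex}}=\tilde C_0/\tilde C_{t_{\max}}$ is the variance that the
exact score generates.

For one layer at $\meff=0$, stability at $t=0$ requires
$\eta\leq8\pi^2/L^2$. If $\tb\leq L^2/(16\pi^2\Omega)$, then
Eqs.~\eqref{eq:uv} and~\eqref{eq:one} and Bernoulli's inequality give
$r_t(\kuv)\geq1/2$ for all $t$. This mode then has
$v/v_{\mathrm{ex}}\geq e^{t_{\max}/\Omega}$.

For two layers, once $|r_t|\leq\eps$ for all $t$, the right-hand side of
Eq.~\eqref{eq:gen} is at most $2\Omega t_{\max}\eps$ in absolute value. Also
$|\tilde C_{t_{\max}}-1|\leq e^{-2t_{\max}}L^2$. Take $t_{\max}=2\log L$ and
$\eps=L^{-3}$, with the initialization of Eq.~\eqref{eq:sharp}. By
Eq.~\eqref{eq:upper}, $O(\log L)$ steps then give
$v/\tilde C_0=1+O(L^{-2})$ in every mode.

\section{Beyond two layers}

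Reference~\cite{DBCG} also finds a training time of order $L^{2-4/\ell}$ for
$\ell\geq3$ equal layers. This too can be proved directly for discrete
steps. The common weight obeys
\begin{equation}
s'=s+\eta s^{\ell-1}r,\qquad r=1-cs^\ell .
\end{equation}
Start from $s_0=L^{-2/\ell}$, so that $0\leq r<1$ initially, and fix
$0<\eta\leq1/(\ell\Omega)$. If $s>0$ and $r\geq0$, then $s^\ell\leq\Omega$,
hence $s^{\ell-2}\leq\Omega$ and
\begin{equation*}
c\,(s')^\ell=(1-r)(1+\eta s^{\ell-2}r)^\ell\leq(1-r)e^r\leq1 .
\end{equation*}
Thus $r$ stays nonnegative and $s$ never decreases.

While $r>\eps$, the weight spends at most $1+y^{2-\ell}/(\eta\eps)$ steps in
an interval $[y,2y)$. Summing over the $O(\log L)$ values
$y=s_0,2s_0,4s_0,\dots$ up to $\Omega$ gives $\tau_\eps=O(s_0^{2-\ell})$.
Conversely, for large $L$ the mode $\kuv$ must at least double its weight,
which takes at least $s_0/[\eta(2s_0)^{\ell-1}]$ steps. Therefore
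$\tau_\eps=\Theta(s_0^{2-\ell})=\Theta(L^{2-4/\ell})$.

\end{document}
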